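# Limits of Optimistic and Topological Value Iteration on Random Alternating Games with Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic and precise topological value iteration solve simple stochastic games by betting that value iteration (VI) soon yields nearly correct values or correct strategies. We show that both bets are lost on a simple class of *random* games, and we determine by how much. The players alternate, and each owns $n$ states. Every state has $m\ge2$ moves with $k\ge2$ uniformly random successors each, and Maximizer may stop for prizes evenly spaced in $[1/4,3/4]$. Fix $m,k$, and let the precision satisfy $\varepsilon=\Omega(n^{-2/3}\log n)$ and $\varepsilon=o(\log^{-2}n)$. With high probability, VI takes $2^{(c+o(1))/\sqrt\varepsilon}$ iterations, for an explicit $c>0$. If results are rounded down, it needs $(c+o(1))/\sqrt\varepsilon$ bits per state. Its greedy actions become optimal after $2^{n^{1/3+o(1)}}$ iterations. The lower bounds hold for every sound stopping criterion and every update order, provided that the lower estimate starts at zero and is raised only by Bellman updates.

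## 1 Introduction

**Simple stochastic games** (SSGs) [6] are played on a finite graph. Maximizer tries to reach a target, Minimizer tries to prevent this, and chance decides the outcome of each action. With one player, they are Markov decision processes (MDPs).

**Value iteration** (VI) approaches the value of an SSG from below. It takes exponential time on carefully built examples [11,14], but is usually fast. Much work has therefore gone into recognizing when it has finished. Bounded VI [17,19] maintains an upper estimate as well, while *optimistic* VI (OVI) [13] guesses one and tries to verify it.

Azeem, Evangelidis, Křetínský, Slivinskiy and Weininger [2] extend OVI from MDPs to SSGs. They also introduce *precise topological* VI (PTVI), which guesses strategies from the estimates. Its first guess was right on more than 99% of their case studies. To test both algorithms they give a random generator, and they make its instances hard by using transition probabilities as small as $10^{-4}$. They leave better tuning of OVI to future work.

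**Our contribution.** We ask whether any tuning makes optimism pay off on games with random transitions and no small probabilities. For the games of Definition 1, in which the players alternate and only Maximizer can exit, the answer is no. The results below hold with high probability. Those involving $\varepsilon$ assume $\varepsilon=\Omega(n^{-2/3}\log n)$ and $\varepsilon=o(\log^{-2}n)$.

*Guessing values.* The lower estimate becomes $\varepsilon$-precise after $2^{(c+o(1))/\sqrt\varepsilon}$ iterations. For two moves per state and fair coins, $c\approx1.216$. The delay is in the lower estimate itself, so no stopping criterion can avoid it.

*Guessing strategies.* Greedy actions become optimal after $2^{n^{1/3+o(1)}}$ iterations. Wrong decisions occur inside one giant strongly connected component (SCC), so topological decomposition does not help.

The main results are the following.

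- We determine the convergence time of VI, including the constant in the exponent, and deduce lower bounds for OVI (Section 4).
- We determine the exponent $1/3$ for guessing strategies, and deduce a lower bound for the guess of PTVI (Section 5).
- We show that VI with downward rounding needs $(c+o(1))/\sqrt\varepsilon$ bits, although $O(\log(1/\varepsilon))$ bits suffice to write down an answer (Section 5).

**Related work.** The hard instances for VI in [11,14] are designed by hand, as are the graphs in the smoothed lower bounds for policy iteration [5]. Random stopping games are studied experimentally in [20], and fast convergence on random examples motivated the analysis in [1]. Variants of VI have smoothed polynomial complexity on deterministic games [18], and guessing gives subexponentially many updates on Markov chains [4]. We know of no published stretched-exponential lower bound for VI on games with uniformly random successors.

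Our analysis of attractors builds on bootstrap percolation. Exposing one vertex at a time to obtain independent activation times is the method of [15]. The inverse-square-root slowdown near a threshold is known for parallel peeling [8,9,16], and the scale $n^{1/3}$ appears in the finite-size analysis of cores [7]. Here we need round counts relative to the instance's own *random* threshold, and we must convert them into convergence times without losing the constant. Attractors of ordered sets of states were used to solve SSGs in [10].

## 2 Preliminaries

### 2.1 Simple stochastic games

An SSG has an absorbing target, an absorbing sink, and finitely many *inner* states. These are divided into Maximizer's states $S_\Box$ and Minimizer's states $S_\circ$. The owner of a state picks one of its actions, each of which is a distribution on successors. The value $V(s)$ is the probability of reaching the target from $s$ under optimal play. Both players have optimal memoryless deterministic strategies [6].

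An *estimate* is a nonnegative function $L$ on states that equals $1$ at the target and $0$ at the sink. Inequalities between functions are pointwise on inner states. Let $L(s,\mathsf a)$ be the expectation of $L$ after playing $\mathsf a$ in $s$. The Bellman operator is
$$\mathcal B(L)(s)=\max_{\mathsf a}L(s,\mathsf a)\ \text{ on } S_\Box,\qquad \mathcal B(L)(s)=\min_{\mathsf a}L(s,\mathsf a)\ \text{ on } S_\circ .$$
An action attaining the extremum is *greedy* for $L$. It is *optimal* if it is greedy for $V$. For a constant $\alpha\ge0$, $L\le L'+\alpha$ implies $\mathcal B(L)\le\mathcal B(L')+\alpha$. The least fixed point of $\mathcal B$ is $V$ [3].

### 2.2 Value iteration and its optimistic variants

Let $L_0$ vanish on inner states, and put $L_t=\mathcal B^t(L_0)$. Then $L_t$ is the value of the $t$-step game, and it increases to $V$ [3]. Define
$$T(\varepsilon)=\min\{t: V-L_t\le\varepsilon\}.$$
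An *update* replaces $L(s)$ by $\mathcal B(L)(s)$ on an arbitrary set of states. By monotonicity, any $t$ updates starting from $L_0$ give an estimate $L\le L_t$. This covers Gauss–Seidel and topological orders.

OVI [2, Algorithm 1], with absolute error, iterates until $\mathcal B(L)\le L+\varepsilon'$, where initially $\varepsilon'=\varepsilon$. It then tries to verify a candidate upper bound $U\le L+\varepsilon$. If this fails, it halves $\varepsilon'$ and resumes. The implementation in [2] may also replace $L$ by a failed candidate. We call this *adoption*.

PTVI [2, Algorithm 2] treats the SCCs bottom-up. In each it runs VI and guesses a pair of strategies, with Maximizer playing only actions greedy for $L$. It evaluates the resulting Markov chain exactly. Its *local check* asks whether both strategies are greedy for that evaluation. If they are not, it falls back on strategy iteration.

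## 3 Random Generation of Games with Exits

Fix integers $m,k\ge2$, and write $[j]=\{1,\dots,j\}$. All limits are for $n\to\infty$, and *w.h.p.* means with probability tending to one.

**Definition 1.** The game $\mathcal G_n$ has $S_\Box=[n]$ and $|S_\circ|=n$. Each inner state has $m$ actions called *moves*. A move consists of $k$ *pointers* and follows each with probability $1/k$. The head of every pointer is drawn independently and uniformly from the opponent's states. In addition, each $i\in S_\Box$ has an *exit* action. It leads to the target with probability $p_i=\frac34-\frac{i}{2n}$, its *prize*, and to the sink otherwise.

All positive transition probabilities are at least $\min(1/4,1/k)$. All inner values lie in $[1/4,3/4]$, so precomputing the states of value $0$ or $1$ removes nothing.

A sequence $\varepsilon=\varepsilon(n)$ is *admissible* if $\varepsilon=\Omega(n^{-2/3}\log n)$ and $\varepsilon=o(\log^{-2}n)$. Put
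$$g(y)=\bigl(1-(1-y^k)^m\bigr)^{mk},\qquad c=\frac{2\pi\log_2k}{\sqrt{y_*\,|g''(y_*)|}},$$
where $y_*$ is the unique maximizer of $g(y)/y$ on $(0,1]$ (Lemma 1).

*Example 1.* For $m=k=2$ we have $y_*=\sqrt{14/15}$ and $g''(y_*)=-\frac{225}{8}\left(\frac{224}{225}\right)^4$, so $c\approx1.216$. △

The hardness of $\mathcal G_n$ comes from its attractors. For $W\subseteq S_\Box$ and $0\le j\le n$, let
$$P(W)=\{s\in S_\circ:\text{every move of $s$ has a pointer into }W\},$$
$$\Phi_j(W)=[j]\cup\{s\in S_\Box:\text{$s$ has a pointer into }P(W)\}.$$
Let $R_j\le\infty$ be the least $r$ with $\Phi_j^r(\emptyset)=S_\Box$. Let $j_n$ be the least $j$ with $R_j<\infty$, and put $v_n=p_{j_n}$. Maximizer can reach the best $j_n$ exits almost surely, so $V\ge v_n$ (Lemma 9).

To come within $\varepsilon$ of $v_n$, Maximizer must rely on about $j_n+2\varepsilon n$ exits. By the definition of $j_n$, this is barely enough. Thus the game selects a nearly critical attractor, whatever $m$ and $k$ are. That attractor passes through $\Theta(1/\sqrt\varepsilon)$ thin layers. In a typical state there, only one pointer makes progress, and the others send the play back behind all the thin layers. The resetting chain of Haddad and Monmege [11] therefore arises without being planted.

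## 4 Optimistic Value Iteration

OVI can stop only once its lower estimate is $\varepsilon$-precise. The following theorem says when VI gets there. The proofs for this section are in Appendix B.

**Theorem 1.** *Let $\varepsilon$ be admissible. On $\mathcal G_n$, w.h.p.*
$$T(\varepsilon)=2^{(c+o(1))/\sqrt\varepsilon}.$$
*Moreover, for fixed $0<c'<c$, w.h.p. every $t\le2^{c'/\sqrt\varepsilon}$ has $V-L_t>\varepsilon$ on at least 90% of Minimizer's states.*

The bound is superpolynomial for every admissible $\varepsilon$. It also applies to the bounded VI algorithms of [17,19], whose lower estimates are those of VI.

**Corollary 1.** *Let $\varepsilon$ be admissible, and start OVI on $\mathcal G_n$ from $L_0$. W.h.p. the following hold.*

1. *Without adoption, OVI makes at least $2^{(c-o(1))/\sqrt\varepsilon}$ updates. This holds for every schedule of thresholds, every update order and every sound verification procedure.*
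2. *With adoption and the halving schedule, it makes at least $2^{\Omega(\varepsilon^{-1/3})}$ updates, provided that $\varepsilon=o(\log^{-3}n)$.*

## 5 Precise Topological Value Iteration

Strategies could be right long before values are. On $\mathcal G_n$ they are not. W.h.p. there is exactly one SCC of inner states that no move leaves (Lemma 12). We call it the *core*. It is the first inner SCC that a topological algorithm treats. The proofs for this section are in Appendix C.

**Theorem 2.** *On $\mathcal G_n$, each of the following holds w.h.p.*

1. *Let $\varepsilon$ be admissible and fix $0<c'<c$. For every estimate $L\le L_t$ with $t\le2^{c'/\sqrt\varepsilon}$, at least $\varepsilon n/3$ Maximizer states of the core have a unique greedy action, which is not optimal.*
2. *The local check of PTVI fails on the core whenever its lower estimate comes from $L_0$ by at most $2^{n^{1/3}/\sqrt{\log n}}$ updates.*
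3. *For a constant $C=C(m,k)$ and all $t\ge2^{Cn^{1/3}\log n}$, every action greedy for $L_t$ is optimal.*

PTVI was motivated by a chain of SCCs on which machine precision stops all progress [2, Example 1]. On $\mathcal G_n$ this happens within one SCC. A *$\beta$-bit update* rounds its results down to multiples of $2^{-\beta}$. Downward rounding is the standard way to keep a lower estimate sound [12].

**Theorem 3.** *Let $\varepsilon$ be admissible and fix $0<c'<c<c''$. On $\mathcal G_n$, w.h.p. the following hold. If $\beta\le c'/\sqrt\varepsilon$, then no sequence of $\beta$-bit updates from $L_0$, however long, becomes $\varepsilon$-precise on the core. If $\beta\ge c''/\sqrt\varepsilon$, then $\beta$-bit VI becomes $\varepsilon$-precise everywhere.*

The obstacle depends on starting from zero, and it needs both players.

**Proposition 1.** *W.h.p. the following hold.*

1. *On $\mathcal G_n$, VI started from the constant $v_n$ is $\varepsilon$-precise after $n^{O(1)}\log(2/\varepsilon)$ iterations, for all $\varepsilon\in(0,1)$. The number $v_n$ is computable in polynomial time.*
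2. *If Definition 1 is changed to give Minimizer one move per state, then $T(\varepsilon)=n^{O(1)}$ for admissible $\varepsilon$.*

## 6 Conclusion

On random alternating games with exits, we found matching exponents for the time VI needs to approximate values and to select optimal actions. We also found the number of bits it needs. Better verification of upper bounds cannot reduce these costs. Raising the lower estimate by a graph computation can, as Proposition 1 shows.

The results are asymptotic, and they concern Definition 1, not the default distribution of the generator in [2]. We leave open whether the exponent for OVI with adoption is tight, and what happens when Minimizer also has exits.

## A Attractors of the Random Game

We first reduce the iteration of $\Phi_j$ to a one-dimensional recursion (Lemmas 1–5). We then count its rounds for $j$ near $j_n$ (Lemmas 6–8). Throughout, $\delta$ is admissible and $n$ is large.

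### A.1 The limiting recursion

Put $G(x)=(1-(1-x)^k)^m$ and $H(z)=1-(1-z)^{mk}$. Writing $y=1-x$, define
$$D(\theta,x)=\theta+(1-\theta)H(G(x))-x=y-(1-\theta)g(y).$$
We use the constants
$$x_*=1-y_*,\quad z_*=G(x_*),\quad a=g(y_*),\quad \theta_*=1-\frac{y_*}{a},\quad b=-\frac{y_*g''(y_*)}{2a}.$$
In these terms, $c=\pi\sqrt{2/(ab)}\,\log_2k$.

**Lemma 1.** *The maximizer $y_*$ is unique and lies in $(0,1)$. We have $0<\theta_*<1$, $b>0$, $z_*<1/(8m)$ and $a\ge3/4$. The function $D(\theta_*,\cdot)$ is positive on $[0,1)\setminus\{x_*\}$, and $D(\theta_*,x_*+u)=bu^2+O(|u|^3)$.*

*Proof.* With $w=1-y^k$,
$$\kappa(y):=\frac{yg'(y)}{g(y)}=\frac{m^2k^2}{\sum_{i=0}^{m-1}w^{-i}}.$$
This function has negative derivative on $(0,1)$ and falls from $mk^2$ to $0$. Hence $g(y)/y$ has a unique maximum, where $\kappa=1$, and the maximum exceeds $g(1)=1$. Also $\kappa'(y_*)=-2b$. This proves the claims about $y_*,\theta_*,b$ and $D$.

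At $y_*$ the sum equals $m^2k^2$, so $w^{-(m-1)}\ge mk^2>e^2$ and $1/w-1>2/m$. Therefore
$$1/z_*=w^{-m}=1+(1/w-1)m^2k^2>2mk^2,$$
and $a=(1-z_*)^{mk}\ge1-1/(2k)$. ∎

Fix $y_0>0$ with $g(y)\le y/4$ on $[0,y_0]$. By Lemma 1 there is $b_0>0$ with $D(\theta_*,x)\ge b_0(x-x_*)^2$ on $[0,1-y_0]$.

### A.2 Explorations

An *exploration* lists Maximizer's states one at a time. Let $W_i$ consist of the first $i$. The next state must be a fixed function of the sets $W_l$, $P(W_l)$ and $\Phi_0(W_l)$ for $l\le i$. Minimizer's states are listed in the order in which they enter $P(W_i)$, with ties broken in a fixed order.

The *label* of a pointer is the position of its head in the relevant list. For $s\in S_\Box$, let $Y_s$ be the least label of its pointers. For $s\in S_\circ$, let $Y_s$ be the maximum, over its moves, of the least label in the move. With $N(i)=|P(W_i)|$,
$$P(W_i)=\{s\in S_\circ:Y_s\le i\},\qquad \Phi_j(W_i)=[j]\cup\{s\in S_\Box:Y_s\le N(i)\}.\tag{1}$$

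**Lemma 2.** *In every exploration, the numbers $Y_s$ determine both lists. The labels are independent and uniform on $[n]$.*

*Proof.* The first claim follows from (1) by induction on $i$. Hence the labels determine the heads. The map from arrays of heads to arrays of labels is thus an injection between finite sets of equal size. It is a bijection, so it preserves the uniform distribution. ∎

In particular, $\Pr(Y_s\le i)$ is $G(i/n)$ on $S_\circ$ and $H(i/n)$ on $S_\Box$. Define
$$Z(j,i)=|\Phi_j(W_i)|-i,\qquad E(j,i)=Z(j,i)-nD(j/n,i/n),$$
$$J=\min\{j:Z(j,i)>0\text{ for all }i<n\}.$$
By (1), these are the same functions of the labels in every exploration. Note that $E(0,0)=E(j,n)=0$.

**Lemma 3.** *For a suitable constant $C$, with probability $1-O(n^{-2})$ the labels are* regular, *meaning that for all indices:*

- (R1) $|N(i)-nG(i/n)|\le C\sqrt{n\log n}$;
- (R2) $|E(j,i)-E(j',i')|\le C(\sqrt{d\log n}+\log n)$, *where* $d=|i-i'|+|j-j'|$;
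- (R3) $Z(j,i)\ge(n-i)/2$ *if* $i\ge(1-y_0)n$.

*Proof.* Let $M(j,l)$ count the $s\in S_\Box$ with $s\le j$ or $Y_s\le l$. Its mean is $\mu(j,l)=j+(n-j)H(l/n)$. An increment of $N$, or of $M$ in one coordinate, over distance $d$ is a sum of independent indicators with mean $O(d)$. By Bernstein's inequality and a union bound, all these increments are within $O(\sqrt{d\log n}+\log n)$ of their means, with probability $1-O(n^{-2})$. This gives (R1) and $|N(i)-N(i')|=O(|i-i'|+\log n)$.

Put $e_i=N(i)-nG(i/n)$. Then
$$E(j,i)=(M-\mu)(j,N(i))+\bigl[\mu(j,N(i))-\mu(j,nG(i/n))\bigr].$$
The first term has increments as in (R2). The bracket is $e_i$ times a fixed polynomial in $j/n$, $i/n$ and $e_i/n$. Its increments are $O(|e_i-e_{i'}|+|e_i|d/n)$, which proves (R2).

For $n-i\ge\log^2n$, (R3) follows by comparing with $E(j,n)=0$, since $D\ge3y/4$ for $y\le y_0$. For $n-i<\log^2n$ we have $n-N(i)=O(\log^2n)$. The probability that some Maximizer state has all its $mk\ge4$ labels among the last $O(\log^2n)$ is $O(n^{-2})$. If there is no such state, then $Z(j,i)=n-i$. ∎

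**Lemma 4.** *For regular labels, uniformly in $i$ and in $|j-J|=O(\delta n)$, and with $u=i/n-x_*$,*
$$Z(j,i)/n=a(j-J)/n+D(\theta_*,x_*+u)+o(\delta+u^2).\tag{2}$$

*Proof.* Let $E_*=E(\lfloor\theta_*n\rfloor,\lfloor x_*n\rfloor)$, which is $O(\sqrt{n\log n})$, and put $\tilde J=\theta_*n-E_*/a$. Suppose $|j-\tilde J|=O(\delta n)$. Then $\theta=j/n$ satisfies $|\theta-\theta_*|=o(\sqrt\delta)$. Since $D$ is affine in $\theta$,
$$\frac{Z(j,i)}n=\frac{a(j-\tilde J)}n+D(\theta_*,x_*+u)+(\theta-\theta_*)\bigl(g(y_*-u)-a\bigr)+\frac{E(j,i)-E_*}n .$$
Put $w=\sqrt\delta+|u|$. The third term is $o(w^2)$. By (R2) the fourth is $O(\sqrt{w\log n/n})$. This is also $o(w^2)$, because $\log n/n=o(\delta^{3/2})$. So (2) holds with $\tilde J$ in place of $J$.

Fix $\alpha>0$. For $j=\lceil\tilde J+\alpha\delta n\rceil$, this estimate and (R3) give $Z(j,i)>0$ for all $i<n$. For $j=\lfloor\tilde J-\alpha\delta n\rfloor$, it gives $Z(j,\lfloor x_*n\rfloor)<0$. As $Z$ is nondecreasing in $j$, we get $J=\tilde J+o(\delta n)$. ∎

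A *$j$-orbit* is a sequence with $i_{r+1}=i_r+Z(j,i_r)$. The right-hand side is nondecreasing in both $j$ and $i_r$. For a constant $K\ge1$, the *$K$-window* is the set of $i$ with $|i/n-x_*|\le K\sqrt\delta$. Let
$$I_K=\int_{-K}^K\frac{dw}{a+bw^2},\qquad\text{so that}\qquad \lim_{K\to\infty}I_K=\frac{\pi}{\sqrt{ab}}.$$

**Lemma 5.** *Let the labels be regular.*

1. *If $j\ge J$, a $j$-orbit has $O(1/(K\sqrt\delta)+\log n)$ points below $n$ outside the $K$-window. The implied constant does not depend on $K$.*
2. *If $j=J+(1+o(1))\delta n$, it has at most $(I_K+o(1))/\sqrt\delta$ points in the window. Equality holds if it starts at the left end of the window.*

*Proof.* Outside the window and for $i\le(1-y_0)n$, (2) gives $Z(j,i)\ge Z(J,i)\ge b_0u^2n/2$. So a range $\xi\le|u|\le2\xi$ contains $O(1/\xi)$ such points. Sum over $\xi=2^lK\sqrt\delta$. By (R3), there are $O(\log n)$ further points.

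For the second claim, use the coordinate $w=u/\sqrt\delta$. By (2), a step from $w\in[-K,K]$ has length $\sqrt\delta\,(a+bw^2+o(1))$. It therefore increases a primitive of $1/(a+bw^2)$ by $(1+o(1))\sqrt\delta$. ∎

### A.3 The number of rounds

The *canonical* exploration appends the least state of $\Phi_j(W_i)\setminus W_i$, for the least $j$ that makes this set nonempty. If $Z(j,l)>0$ for all $l<i$, induction gives $W_{l+1}\subseteq\Phi_j(W_l)$ for all $l<i$. So at the first $i$ with $Z(j,i)\le0$, the set $W_i$ is the least fixed point of $\Phi_j$. Consequently, **$J=j_n$ in the canonical exploration.**

The *$(i_0,j)$-exploration* follows the canonical one for $i_0$ steps and then works in rounds. A round that starts with the set $W$ listed appends $\Phi_j(W)\setminus W$ in increasing order. If that set is empty, it appends all remaining states. Let $(i_r)$ be the $j$-orbit of $i_0$. If $W_{i_0}\subseteq\Phi_j(W_{i_0})$, then $W_{i_{r+1}}=\Phi_j(W_{i_r})$ for all $r$.

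**Lemma 6.** *Fix $0<\gamma<\pi/\sqrt{ab}$ and $K$ with $I_K>\gamma$. Put $R=\lfloor\gamma/\sqrt\delta\rfloor$, and let $i_0$ be the left end of the $K$-window. Let $\mathcal E_j$ be the event that, in the $(i_0,j)$-exploration, the labels are regular, $W_{i_0}\subseteq\Phi_j(W_{i_0})$, and $i_R$ lies in the window.*

*W.h.p., for $j=j_n+\lceil\delta n\rceil$, the event $\mathcal E_j$ holds, this exploration has $J=j_n+o(\delta n)$, and $R_j>R$.*

*Proof.* By a union bound, w.h.p. the canonical exploration and the $(i_0,j)$-explorations for all $j$ have regular labels. They share $W_{i_0}$, and hence the function $Z(\cdot,i_0)$. By (2), the least $j'$ with $Z(j',i_0)>0$ equals $J-(bK^2/a+o(1))\delta n$ in each of them. So each has $J=j_n+o(\delta n)$.

Now take $j=j_n+\lceil\delta n\rceil$. The canonical construction gives $W_{i_0}\subseteq\Phi_j(W_{i_0})$, and Lemma 5 puts $i_R$ in the window. Finally, $\Phi_j^R(\emptyset)\subseteq W_{i_R}\ne S_\Box$. ∎

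For the converse we compare expectations. This avoids having to couple different explorations.

**Lemma 7.** *Put $R=\lceil\pi/\sqrt{ab\delta}\rceil$ and $\hat\jmath=\min\{j:R_j\le R\}$. W.h.p. $\hat\jmath=j_n+(1+o(1))\delta n$.*

*Proof.* Let $\hat J$ be the least $j$ whose orbit from $0$ reaches $n$ within $R$ steps. It is a function of the labels. In the $(0,j)$-exploration, the events $\hat\jmath\le j$ and $\hat J\le j$ coincide. By Lemma 2, $\hat\jmath$ and $\hat J$ have the same law. So do $j_n$ and $J$.

Fix $\eta\in(0,1)$. Apply Lemma 5 with $(1+\eta)\delta$ and large $K$. Since $\log n=o(1/\sqrt\delta)$, regular labels satisfy $\hat J-J\le\lceil(1+\eta)\delta n\rceil$. Always $\hat J-J\le n$. As $\eta$ is arbitrary, $X=(\hat\jmath-j_n)/(\delta n)$ satisfies
$$\mathbb EX=\mathbb E(\hat J-J)/(\delta n)\le1+o(1).$$
Lemma 6, applied with $(1-\eta)\delta$ and $\gamma$ close to $\pi/\sqrt{ab}$, gives $X\ge1-\eta$ w.h.p. Since $X\ge0$, it follows that $\mathbb E(1-X)^+\to0$. Hence $\mathbb E|X-1|=\mathbb EX-1+2\,\mathbb E(1-X)^+\to0$. ∎

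**Lemma 8.** *W.h.p. $R_{j_n}=O(n^{1/3}\log n)$.*

*Proof.* Take $\delta=n^{-2/3}\log n$ and $\xi=\sqrt\delta$. Fix $j$, use the $(0,j)$-exploration, and put $l_r=N(i_r)$. Let $\mathcal A$ be the event that its labels are regular and $R_j<\infty$. We show that on $\mathcal A$, $R_j=O(n^{1/3}\log n)$ except with probability $n^{-2}$. A union bound over $j$ then proves the lemma.

Call round $r\ge1$ *central* if $i_{r-1}$ and $i_r$ lie in the $1$-window and $|l_{r-1}/n-z_*|\le(1+\max_{[0,1]}G')\xi$. On $\mathcal A$, the last condition follows from the others by (R1), so the central rounds are consecutive. Also $j\ge J$ on $\mathcal A$, since an orbit cannot pass a point with $Z\le0$. By Lemma 5, $O(1/\xi)$ of the first $R_j$ rounds are not central.

Call a central round *thin* if $i_r-i_{r-1}\le1/\xi$. At most $2n\xi^2=2n^{1/3}\log n$ central rounds are not thin. It remains to count the thin ones.

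Condition on the attractor computation up to a central round $r$. By Lemma 2, the next two increments are, successively,
$$l_r-l_{r-1}\sim\mathrm{Bin}\Bigl(n-l_{r-1},\ \frac{G(i_r/n)-G(i_{r-1}/n)}{1-G(i_{r-1}/n)}\Bigr),$$
$$i_{r+1}-i_r\sim\mathrm{Bin}\Bigl(n-i_r,\ \frac{H(l_r/n)-H(l_{r-1}/n)}{1-H(l_{r-1}/n)}\Bigr).$$
A $\mathrm{Bin}(M,p)$ variable is stochastically dominated by a Poisson variable of mean $-M\ln(1-p)$. So while rounds remain central, the increments are dominated by a branching process with alternating Poisson offspring laws. Their means are $G'(x_*)+O(\xi)$ and $(1-\theta_*)H'(z_*)+O(\xi)$. Since $\partial_xD(\theta_*,x_*)=0$, we may take their product to be $\lambda=1+O(\xi)$, with $\lambda\ge1$.

Let $f_h$ be the probability that one individual has descendants after $h$ double generations. Then
$$f_{h+1}\le1-e^{-\lambda f_h}\le\frac{\lambda f_h}{1+\lambda f_h/2},\qquad\text{so}\qquad \frac1{f_{h+1}}\ge\frac1{\lambda f_h}+\frac12 .$$
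For $\ell=\lceil1/\xi\rceil$ this gives $f_\ell\le2\lambda^\ell/\ell=O(\xi)$. Hence at most $1/\xi$ individuals die out within $\ell$ double generations with probability at least some constant $c_1>0$.

Start a *trial* at the first thin round. It succeeds if one of the next $\ell$ rounds is not central or adds no state. Start the next trial at the first thin round after those, and so on. Each trial succeeds with conditional probability at least $c_1$. On $\mathcal A$ every central round adds a state, so no trial follows a successful one. Thus, except with probability $n^{-2}$, there are $O(\log n)$ trials on $\mathcal A$. They contain $O(\xi^{-1}\log n)=O(n^{1/3}\log n)$ thin rounds. ∎

## B Proofs for Section 4

Lemma 9 relates attractors to values. Lemma 10 turns the thin layers into a barrier, which gives the lower bound. Lemma 11 shows that the rest of the game causes only polynomial delay.

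Let $W$ be the least fixed point of $\Phi_{j_n-1}$, and put $Q=W\cup P(W)$.

**Lemma 9.** *For $j\ge j_n$,*
$$L_t\ge p_j-(1-k^{-2R_j})^{\lfloor t/(2R_j)\rfloor}.$$
*Moreover $V\ge v_n$, with equality on inner states outside $Q$.*

*Proof.* Let Maximizer exit in $[j]$. In any other state that first appears in $\Phi_j^{r+1}(\emptyset)$, Maximizer plays a move with a pointer into $P(\Phi_j^r(\emptyset))$. From every inner state, and against every strategy, an exit is then taken within $2R_j$ steps with probability at least $k^{-2R_j}$. Its prize is at least $p_j$. This proves both lower bounds.

Outside $Q$, each Minimizer state has a move avoiding $Q$. Each Maximizer state there has no pointer into $Q$ and has prize at most $v_n$. Hence $V\le v_n$ there. ∎

In the setting of Lemma 6, and on $\mathcal E_j$, we assign *levels*. A Maximizer state has level $2r$ if $r\le R$ is least such that it lies in $W_{i_r}$. A Minimizer state has level $2r+1$ if $r<R$ is least such that it lies in $P(W_{i_r})$. All other inner states have level $2R+1$ and are called *deep*. States of level at most $2$ are *shallow*, and the rest are *middle*. All states of $[j]$ are shallow.

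**Lemma 10.** *W.h.p., for $j=j_n+\lceil\delta n\rceil$, there are a number $0\le q\le n^3k^{-2R}$ and a function $h\ge0$, vanishing on deep states, with the following property. If $v\ge p_j$ and $L$ is an estimate with $L\le\min(1,v+h)$, then $\mathcal B(L)\le v+q$ on deep states and $\mathcal B(L)\le v+h$ on all other inner states.*

*Proof.* We first fix $j$ and work on $\mathcal E_j$.

*Construction.* At a Minimizer state $s$, *allow* only the first move whose least label is $Y_s$. At a Maximizer state, allow all moves. By (1), an allowed pointer from a non-shallow state lowers the level by at most one.

Let $h(s)$ be the maximal probability of reaching a shallow state before a deep one, using allowed moves only. Thus $h=1$ on shallow states and $h=0$ on deep states. Let $q$ be the maximum of $h$ on levels at least $2R$.

The asserted inequality is trivial on shallow states. Elsewhere, all prizes are below $p_j$. On middle states it then follows from the optimality equation for $h$. On deep states it follows because their allowed pointers lead to levels at least $2R$. It remains to bound $q$.

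*Conditioning.* The *lead* of a state $s$ is its first allowed pointer with label $Y_s$. Its other allowed pointers are *side pointers*. Condition on all $Y_s$, all allowed moves and the positions of all leads. By Lemma 2, this determines both lists, the event $\mathcal E_j$ and the levels. The side labels remain independent, each uniform on $\{Y_s,\dots,n\}$ or on $\{Y_s+1,\dots,n\}$.

A middle Minimizer state has $i_0<Y_s\le i_R$, and a middle Maximizer state has $N(i_0)<Y_s\le N(i_{R-1})$. So a side pointer of a middle state has a non-deep head with probability at most
$$\frac{i_R-i_0}{n-i_R}\qquad\text{or}\qquad\frac{N(i_{R-1})-N(i_0)}{n-N(i_{R-1})},$$
respectively. Both are $O(\sqrt\delta)$, by $\mathcal E_j$ and (R1).

For a middle state $s$, put $w(s)=1/k$ if all its side pointers have deep heads, and $w(s)=1$ otherwise. Let $A(s,s')$ be $w(s)$ times the number of allowed pointers from $s$ to $s'$. Under the conditioning,
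$$\sum_{s'\text{ not deep}}\mathbb E\,A(s,s')\le\frac1k+mk\Pr(w(s)=1)\le\rho,\qquad\text{where }\rho=\frac1k+O(\sqrt\delta).\tag{3}$$

*Counting paths.* Fix the game and a memoryless strategy attaining $h$. Generate a play by giving each state an independent sequence of outcomes, one for each visit. Call a middle state *open* if its first outcome is not deep. These events are independent, and $s$ is open with probability at most $w(s)$.

A play that reaches a shallow state before a deep one visits only open middle states on the way. Erasing its loops leaves a simple path through open states. For $s_0$ of level $2R$, a union bound gives
$$h(s_0)\le\sum_{l\ge2R-2}\ \sum_{s_1,\dots,s_l}\ \prod_{r=0}^{l-1}A(s_r,s_{r+1}),$$
where $s_0,\dots,s_{l-1}$ are distinct middle states and $s_l$ is shallow.

The factors of each product belong to distinct states, so they are conditionally independent. By (3), $\mathbb E\,h(s_0)\le\rho^{2R-2}/(1-\rho)$. This is $O(k^{-2R})$, since $R\sqrt\delta=O(1)$. Summing over $s_0$ and applying Markov's inequality,
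$$\Pr\bigl(\mathcal E_j\text{ and }q>n^3k^{-2R}\bigr)=O(n^{-2}).$$
A union bound over $j$ and Lemma 6 finish the proof. ∎

**Lemma 11.** *W.h.p. there is $d=O(\log n)$ with the following property. Let $\alpha\ge0$, and let $L$ be an estimate with $v_n-\alpha\le L\le V$ and $L\le\mathcal B(L)$. Then, for all $t$,*
$$V-\mathcal B^t(L)\le\alpha+(1-k^{-d})^{\lfloor t/d\rfloor}.$$

*Proof.* A move is *inside* a set if all its heads are. Put $Q_0=Q$, and let $Q_{r+1}$ consist of the states of $Q_r$ with a move inside $Q_r$. We first show that $Q_d=\emptyset$ for some $d=O(\log n)$.

Call a set *small* if it has at most $n/(7m)$ states of each player. In the canonical exploration, $Q\cap S_\Box=W_i$ for some $i<n$ with $Z(J-1,i)=0$. By (2) and (R3), $i/n=x_*+o(1)$. So $N(i)\le n/(8m)$, by Lemma 1 and (R1). The number of Maximizer states having a move with all labels at most $n/(8m)$ is binomial, with mean at most $n/(64m)$. Hence $Q_1$ is small w.h.p.

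Fix a small set of size $w=\sigma n\ge1$. Its states have a move inside it independently, each with probability at most $p=\min(m\sigma^2,\sigma/7)$. Call the set *bad* if more than $(1-\eta)w$ of them do, where $0<\eta<1/3$. We have $p^{1-\eta}\le(\sigma/7)^{1-3\eta}(m\sigma^2)^{2\eta}$. So the expected number of bad sets of size $w$ is at most
$$\Bigl[\frac{2e}{\sigma}\Bigl(\frac e\eta\Bigr)^{\eta}p^{1-\eta}\Bigr]^w\le\Bigl[\frac{2e}{7}\Bigl(\frac{343\,e\,m^2}{\eta}\Bigr)^{\eta}\sigma^\eta\Bigr]^w\le\bigl(0.9\,(w/n)^\eta\bigr)^w,$$
for a sufficiently small constant $\eta$. The sum over $1\le w\le n$ is $o(1)$. Thus w.h.p. $|Q_{r+1}|\le(1-\eta)|Q_r|$ for all $r\ge1$, which gives $d$.

The error $V-\mathcal B^t(L)$ is nonincreasing in $t$. By Lemma 9 it is at most $\alpha$ outside $Q_0$. After an iteration, the error at a state is at most the largest average of the previous errors over one of its moves, since exits contribute no error. Every move of a state in $Q_r\setminus Q_{r+1}$ has a pointer leaving $Q_r$.

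Suppose the error is at most $\alpha+M$ everywhere. By induction on $r$, after $r$ more iterations it is at most $\alpha+(1-k^{-r})M$ outside $Q_r$. Take $r=d$ and repeat. ∎

Combining Lemmas 9 and 11, w.h.p. for all $j\ge j_n$ and $\alpha\in(0,1)$,
$$T(v_n-p_j+\alpha)\le\bigl(2R_jk^{2R_j}+n^{O(1)}\bigr)\lceil\ln(2/\alpha)\rceil.\tag{4}$$

**Proof of Theorem 1.** *Lower bound.* Choose $\eta>0$ and $\gamma<\pi/\sqrt{ab}$ such that
$$c_2:=\frac{2\gamma\log_2k}{\sqrt{2(1+\eta)}}>c'.$$
Apply Lemma 10 with $\delta=2(1+\eta)\varepsilon$. Since $\log n=o(1/\sqrt\varepsilon)$, we have $q\le2^{-(c_2-o(1))/\sqrt\varepsilon}$. Induction gives $L_t\le p_j+tq+h$. For $t\le2^{c'/\sqrt\varepsilon}$ we have $tq\le1/(4n)$. Also $v_n-p_j\ge\delta/2$. So every deep state $s$ satisfies
$$L_t(s)\le p_j+\frac1{4n}<v_n-\varepsilon\le V(s)-\varepsilon.\tag{5}$$
Minimizer has $n-N(i_{R-1})=(1-z_*+o(1))n>0.9n$ deep states.

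*Upper bound.* Fix $\eta\in(0,1)$ and put $\delta=2(1-\eta)\varepsilon$. Lemma 7 gives $j$ with $v_n-p_j\le(1-\eta/2)\varepsilon$ and $R_j\le\lceil\pi/\sqrt{ab\delta}\rceil$. By (4) with $\alpha=\eta\varepsilon/2$,
$$\log_2T(\varepsilon)\le\frac{c+o(1)}{\sqrt{(1-\eta)\varepsilon}}.$$
As $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** Without adoption, the estimate returned after $t$ updates satisfies $V-\varepsilon\le L\le L_t$. So $t\ge T(\varepsilon)$.

With adoption, put $\zeta=\varepsilon^{2/3}$, which is admissible. Let $T=T(\zeta)$ and $r=\lceil\log_2T\rceil$. By Theorem 1, $r=O(\varepsilon^{-1/3})$. Let $L$ be the estimate at the end of the iteration phase with $\varepsilon'=\varepsilon2^{-r}$, or the returned estimate if OVI stops earlier. In the first case $\mathcal B(L)\le L+\varepsilon/T$, so
$$V-\zeta\le L_T\le\mathcal B^T(L)\le L+\varepsilon.$$
In both cases, therefore, $L\ge V-2\zeta$.

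Suppose $t$ updates were made up to this point. There were at most $r$ adoptions, each raising the estimate by at most $\varepsilon$. Hence $L\le L_t+r\varepsilon$, and $V-L_t\le2\zeta+r\varepsilon=O(\zeta)$. Theorem 1 gives $t\ge2^{\Omega(\zeta^{-1/2})}=2^{\Omega(\varepsilon^{-1/3})}$. ∎

## C Proofs for Section 5

A nonempty set of inner states is *closed* if no pointer leaves it. The minimal closed sets are exactly the SCCs of inner states that no move leaves.

**Lemma 12.** *W.h.p. there is exactly one minimal closed set. It contains at least 45% of every interval of $S_\Box=[n]$ of length at least $\log^2n$.*

*Proof.* A closed set has $r\ge1$ Maximizer states and $l\ge1$ Minimizer states. A given set of these sizes is closed with probability at most
$$(l/n)^{4r}(r/n)^{4l}\le(r/n)^{4r}(l/n)^{4l}.$$
So the expected number of closed sets with $r,l\le0.6n$ is at most
$$\Bigl(\sum_{1\le r\le0.6n}\bigl(e(r/n)^3\bigr)^r\Bigr)^2=o(1).$$
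The expected number with $r\le n/2$ and $l>0.6n$ is at most $4^n2^{-2.4n}$. Thus w.h.p. every closed set has $r>n/2$. Any two minimal closed sets then intersect, and hence coincide.

The law of the pointers is invariant under permutations of $S_\Box$. Given its size, Maximizer's part of the core is therefore a uniformly random subset. Hoeffding's inequality for sampling without replacement, with a union bound over intervals, gives the second claim. ∎

**Proof of Theorem 2.** *Part 1.* Keep the notation of the lower bound in Theorem 1. Call $i\in S_\Box$ *misled* if $j_n<i<j$ and all its pointers have deep heads. By (1), (2) and Lemma 6, the number of misled states is
$$Z(j-1,i_{R-1})-Z(j_n,i_{R-1})=(a+o(1))\delta n.$$
By Lemmas 1 and 12, at least $(0.75-0.55-o(1))\delta n\ge\varepsilon n/3$ of them lie in the core.

Let $i$ be misled and $L\le L_t$. By (5), each move $\mathsf a$ has $L(i,\mathsf a)\le p_j+1/(4n)<p_i$. So the exit is the only greedy action. It is not optimal, because $p_i<v_n\le V(i)$.

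*Part 2.* Apply Part 1 with $c'=c/2$ and $\varepsilon=c'^2n^{-2/3}\log n$. The guessed strategy exits at a misled core state $i$, so the Markov chain has value $p_i<V(i)$ there. If the local check passed, the chain's values would be a fixed point of $\mathcal B$ on the core. Since the core is closed, they would be at least $V$ there, a contradiction.

*Part 3.* Fix optimal memoryless deterministic strategies, and let $\Pi$ be their transition matrix on inner states. As $V>0$, the matrix $k(I-\Pi)$ is invertible. It has integer rows of $\ell_1$-norm at most $2k$, so its determinant $\Delta$ satisfies $|\Delta|\le(2k)^{2n}$. All prizes are multiples of $1/(4n)$. By Cramer's rule, every $V(s,\mathsf a)$ is a multiple of $\alpha=1/(4nk|\Delta|)$, and $\log(1/\alpha)=O(n)$.

Once $V-L_t\le\alpha/2$, every greedy action is therefore optimal. By (4) with $j=j_n$ and Lemma 8, this takes $2^{O(n^{1/3}\log n)}$ iterations. ∎

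**Proof of Theorem 3.** Again keep the notation of the lower bound in Theorem 1. Put $\beta'=\lfloor c'/\sqrt\varepsilon\rfloor$, so that $q<2^{-\beta'}\le1/(4n)$. Let $v$ be the least multiple of $2^{-\beta'}$ with $v\ge p_j$.

For $\beta\le\beta'$, every $\beta$-bit update preserves $L\le v+h$. On non-deep states this is Lemma 10. On a deep state, the result is a multiple of $2^{-\beta'}$ that is at most $v+q$, and hence at most $v$. So deep states stay at or below $v<v_n-\varepsilon$ forever. The core contains a deep state, namely any pointer head of a misled core state.

Conversely, $t$ iterations of $\beta$-bit VI give an estimate between $L_t-t2^{-\beta}$ and $V$. Choose $\eta>0$ with $c/\sqrt{1-\eta}<c''$, and take $t=T((1-\eta)\varepsilon)$. By Theorem 1, w.h.p. $t2^{-\beta}\le\eta\varepsilon$ for all $\beta\ge c''/\sqrt\varepsilon$. ∎

**Proof of Proposition 1.** For Part 1, iterating the maps $\Phi_j$ finds $j_n$ in polynomial time. The estimate equal to $v_n$ on inner states satisfies the hypotheses of Lemma 11 with $\alpha=0$.

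For Part 2, we now have $G(x)=1-(1-x)^k$ and $g(y)=y^{mk^2}$. Lemmas 2, 3 and 9 hold with the same proofs, with $y_0$ chosen for this $g$. Put $j=\lceil\log^2n\rceil$. For $i\le(1-y_0)n$ and $y=1-i/n$, (R2) gives
$$Z(j,i)\ge n(y-g(y))+jg(y)-O\bigl(\sqrt{(i+j)\log n}\bigr)=\Omega(i+j).$$
Together with (R3), applied to the $(0,j)$-exploration, this gives $R_j=O(\log n)$. By Lemma 9, $L_t\ge p_j-1/n$ for some $t=n^{O(1)}$. Since $V\le p_1$, the error is then $O(\log^2n/n)=o(\varepsilon)$. ∎
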